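# A 5.85 Approximation Ratio for the Path-Constrained Asymmetric Traveling Salesman Path Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the asymmetric traveling salesman path problem (ATSPP), the input is a directed metric and two vertices, and the task is to join them by a shortest Hamiltonian path. In the path-constrained version, the path must also visit given vertices $v_1,\dots,v_k$ in that order, where $k$ is part of the input. Chekuri and Pál gave an $O(\log n)$ approximation for both problems. Later work yields ratios of about $12.26$ and $25.5$, respectively. We give a deterministic polynomial time $5.85$ approximation for both. More precisely, for each fixed $\varepsilon>0$ our path has length at most $1+\varepsilon$ times the constrained optimum plus $4.844$ times the unconstrained optimum. For precedence constraints of fixed width we obtain the ratio $6.85$.

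**Key words and phrases:** approximation algorithm, directed graph, traveling salesman path, ordered TSP, precedence constraints

## 1 Introduction

Let $V$ be a set of $n$ vertices with non-negative lengths $\ell(u,v)$ that satisfy the triangle inequality but need not be symmetric. ATSP asks for a shortest Hamiltonian cycle, and ATSPP asks for a shortest Hamiltonian path with given ends. In the *path-constrained* versions we are also given distinct *terminals* $v_1,\dots,v_k$, which must be visited in this order. A path must start at $s=v_1$ and end at $t=v_k$, so ATSPP is the case $k=2$. It suffices to find a spanning walk that has the terminals as a subsequence, since such a walk can be shortcut.

Chekuri and Pál [5] gave an $O(\log n)$ approximation for ATSPP and for its path-constrained version. The best ratio for ATSPP in the literature is now about $12.26$, due to Hajiaghayi and Yun [10]. For unbounded $k$, one can merge their path with the sequence of terminals by the augmentation lemma of [5]. This may traverse the path twice, and gives a ratio of about $25.5$. We improve the first ratio and remove the loss caused by the order.

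Let $\Gamma\in(2.843,2.844)$ solve $\Gamma\ln(\Gamma/2)=1$, and put $\alpha=3+\Gamma<5.844$. We write $\mathrm{OPT}$ for the optimum of the constrained problem, and $\mathrm{OPT}_0\le \mathrm{OPT}$ for the length of a shortest unconstrained Hamiltonian $s$-$t$ path.

**Theorem 1.1.** *For every fixed $\varepsilon>0$ there is a deterministic polynomial time algorithm for path-constrained ATSPP, with any number of terminals, whose output has length at most*
$$(1+\varepsilon)\,\mathrm{OPT}+(\alpha-1)\,\mathrm{OPT}_0 .$$
*In particular, ATSPP and path-constrained ATSPP have $5.85$ approximation algorithms.*

We derive this from a result on cycles. Let $\mathrm{LP}$ be the value of the standard relaxation of unconstrained ATSP.

**Theorem 1.2.** *There is a deterministic polynomial time algorithm for path-constrained ATSP whose output has length at most $\mathrm{OPT}+(\alpha-1)\,\mathrm{LP}$. For $k=1$, that is, for ATSP, the length is at most $\alpha\,\mathrm{LP}$.*

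More generally, the terminals may carry a partial order with least element $s$ and greatest element $t$, which the path must respect. Its *width* is the largest number of pairwise incomparable terminals.

**Theorem 1.3.** *For every fixed width and fixed $\varepsilon>0$, there is a deterministic polynomial time algorithm for precedence-constrained ATSPP whose output has length at most $(1+\varepsilon)\,\mathrm{OPT}+\alpha\,\mathrm{OPT}_0$.*

**Constrained vs unconstrained tours:** An optimal dual solution distributes the value $\mathrm{LP}$ over a laminar family of vertex sets. We show that a closed walk meeting sets of total weight $W$ can be augmented to a tour at cost $\alpha\,\mathrm{LP}-3W$. For this we list the vertices so that each one exchanges a unit of flow with earlier ones, after which a minimum cost circulation gives a connected solution. We also show that a greedy walk through the terminals costs at most $\mathrm{OPT}-\mathrm{LP}+2W$. The two bounds together give Theorem 1.2.

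**Related Work:** Svensson, Tarnawski and Végh [14], building on Svensson [13], found the first constant ratio for ATSP. It was improved by Traub and Vygen [15, 16], by Vygen [17], and to about $12.26$ in [10]. Feige and Singh [6] reduced ATSPP to ATSP at a loss of a factor $2+\varepsilon$. Li [11] lowered the loss to an additive $\varepsilon$, and his result also covers a fixed number of ordered terminals. General precedence constraints are hard to approximate [4].

Several of our tools come from these papers.

- Rounding a circulation through auxiliary vertices is from [13].
- Laminar weights, and the device of splitting the flow in two classes and doubling it, are from [14].
- Strongly connected laminar sets, Lemma 2.2, and paying for a diameter with the weight met by a path are from [15].
- Lemma 4.2 and the dynamic program of Section 4 are Li's [11]. We extend the program to handle order constraints, and include the proofs.

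Our random scaling is in the spirit of [12], and the proof of Lemma 4.1 resembles the greedy analysis in [7]. In symmetric metrics, [1, 2] also choose the connections between terminals so as to make the completion cheaper.

## 2 Preliminaries

We write $\delta^-(U)$ and $\delta^+(U)$ for the arcs entering and leaving $U$. The value $\mathrm{LP}$ is the minimum of $\ell(x)$ over circulations $x\ge0$ with $x(\delta^-(U))\ge1$ for all non-empty $U\subseteq V\setminus\{s\}$.

**Lemma 2.1.** *In polynomial time we can find an optimal $x$, lengths $d(u,v)=\ell(u,v)+\sigma_u-\sigma_v$ for some potentials $\sigma$, and a laminar family $\mathcal L$ of subsets of $V\setminus\{s\}$ with weights $w_L>0$, such that:*

1. *the slack $r(e)=d(e)-\sum_{L:\,e\in\delta^-(L)}w_L$ is non-negative for every arc $e$;*
2. *$w(\mathcal L)=\mathrm{LP}$, and $x(\delta^-(L))=1$ for all $L\in\mathcal L$;*
3. *the graph $G$ of arcs with zero slack contains the support of $x$, and $G[L]$ is strongly connected for all $L\in\mathcal L$.*

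*Proof.* Solve the relaxation and its dual [9], and let $\sigma$ be the multipliers of the conservation constraints. Then $d\ge0$. With $\sigma$ fixed, the dual is that of the minimum $s$-arborescence problem for $d$.

Fulkerson's algorithm [8] solves this problem optimally. It repeatedly raises the weight of a strong component of the zero-slack graph that avoids $s$ and has no entering zero-slack arc. The raised sets are laminar and strongly connected in $G$. The remaining claims follow from complementary slackness. □

The lengths $d$ are non-negative, satisfy the triangle inequality, and agree with $\ell$ on circulations.

**Lemma 2.2** ([15]). *Given $\mathcal M\subseteq\mathcal L$ and a path $P$, we can find in polynomial time a path with the same ends that enters each member of $\mathcal M$ at most once. Each of its arcs belongs to $P$ or to $G[L]$ for some $L\in\mathcal M$.*

*Proof.* Take the sets $L\in\mathcal M$ in order of decreasing size. If the path meets $L$, replace the part between its first and last vertex in $L$ by a path in $G[L]$. The vertices in $L$ are now consecutive. They remain so, since each later set is inside $L$ or disjoint from it. □

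A *link* is an ordered pair $(u,v)$ with a non-negative mass. Its cost is its mass times $d(u,v)$. We allow loops, and we freely split a link into parallel links. A *certificate* for a non-empty set $B\subseteq V$ consists of:

- a finite family of links whose masses form a circulation;
- a list of $V$ that begins with the vertices of $B$;
- for each $v\notin B$, links of total mass $1$ that are *reserved* for $v$ alone. Either all of them lead from earlier vertices to $v$ (type *in*), or all lead from $v$ to earlier vertices (type *out*).

The cost of a certificate is the total cost of its links.

**Lemma 2.3.** *Given only the list and the types of a certificate, we can find in polynomial time an integral circulation of no greater cost in which every vertex is connected to $B$.*

*Proof.* Start from the complete digraph with costs $d$, and add a node $v'$ for each $v\notin B$. If $v$ has type *in*, add an arc $(u,v')$ of cost $d(u,v)$ for each earlier $u$, and an arc $(v',v)$ of cost $0$ and lower bound $1$. Type *out* is symmetric.

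The certificate gives a feasible circulation of the same cost in this network. Compute an integral minimum cost circulation and identify $v'$ with $v$. Each $v\notin B$ is then adjacent to an earlier vertex. □

## 3 Augmentation Lemma

For a walk $R$, let $\mathcal H_R$ be the family of sets in $\mathcal L$ that it meets.

**Lemma 3.1.** *Given a closed walk $R$ through $s$, we can find in polynomial time an integral circulation, in which every vertex is connected to $V(R)$, of length at most $\alpha\,\mathrm{LP}-3\,w(\mathcal H_R)$.*

Euler tours of the components of this circulation can be inserted into $R$. This gives a spanning closed walk that has $R$ as a subsequence. To prove the lemma we decompose $V$, build two certificates from the scaled solution $\gamma x$, and then choose $\gamma$.

**The decomposition.** A *block* is a set $S$ such that $G[S]$ is strongly connected and every $L\in\mathcal L$ contains $S$, is contained in $S$, or is disjoint from $S$. Choose $a_S,b_S\in S$ maximizing $d(a_S,b_S)$. By Lemma 2.2 there is an $a_S$-$b_S$ path $P_S$ in $G[S]$ that enters each member of $\mathcal L$ at most once. Let $\mathcal H(S)$ consist of the sets $L\in\mathcal L$ with $L\subsetneq S$ that meet $P_S$, and put $\pi_S=w(\mathcal H(S))$. Arcs of $G$ have no slack, so
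$$d(u,v)\le d(P_S)\le\pi_S\qquad\text{for all }u,v\in S. \tag{1}$$

For $S=V$ we instead put $P_V=R$ and $\mathcal H(V)=\mathcal H_R$. Starting with $S=V$, define the *cell* of each $X\in\mathcal H(S)\cup\{S\}$ by
$$C(X)=X\setminus\Big(V(P_S)\cup\bigcup\{L\in\mathcal H(S):L\subsetneq X\}\Big).$$
These cells partition $S\setminus V(P_S)$.

The strong components of each $G[C(X)]$ are blocks. Indeed, a set $L\subsetneq S$ of $\mathcal L$ that misses $P_S$ lies in one cell, and hence in one component. Every other member of $\mathcal L$ contains or avoids each cell.

We repeat the construction in each of these components. Let $\mathcal S$ be the family of all blocks obtained, excluding $V$. It is laminar, and its members avoid $s$. The blocks obtained inside $S$ avoid $P_S$, so the families $\mathcal H(S)$ are pairwise disjoint. Therefore
$$\sum_{S\in\mathcal S}\pi_S\le \mathrm{LP}-w(\mathcal H_R). \tag{2}$$

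Call $V$ and the members of all families $\mathcal H(S)$ *hosts*. The *region* $\mathcal R(X)$ of a host $X$ contains the strong components of $G[C(X)]$ and, recursively, those of $G[C(S)]$ for every $S\in\mathcal R(X)$. The regions partition $\mathcal S$.

The *core* of $S\in\mathcal S$ is $S\setminus C(S)$. It consists of $V(P_S)$ and the cells of the sets in $\mathcal H(S)$. The cores of the blocks in $\mathcal R(X)$ partition $C(X)$.

Let $A(X)$ be the set of arcs of $G[X]$ that enter or leave a block of $\mathcal R(X)$. A host $X'\subsetneq X$ either avoids $C(X)$ or lies within the core of one block of $\mathcal R(X)$. In both cases $G[X']$ has no arc of $A(X)$. So the sets $A(X)$ are pairwise disjoint.

Order $\mathcal R(X)$ depth first, with each block before the blocks inside it. In the *forward order*, the strong components of a cell are taken in topological order. In the *backward order*, they are taken in reverse topological order. These orders have the following property.

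**(O)** If an arc of $A(X)$ enters $S\in\mathcal R(X)$, its tail lies in $X\setminus C(X)$ or in the core of a block before $S$ in the forward order. If it leaves $S$, the same holds for its head and the backward order.

To see this, suppose that the end outside $S$ lies in the core of $T$. Either $T\supsetneq S$, or $T$ and $S$ lie in distinct strong components of one cell and the arc joins these components.

**Two flows.** Let $X\ne V$ be a host. The set $X\setminus C(X)$ is non-empty. By the max-flow min-cut theorem there is a unit flow $f\le x$ from $V\setminus X$ to $X\setminus C(X)$, along paths whose inner vertices lie in $C(X)$. Put $g=x-f$. Since $x(\delta^-(X))=1$,
$$g=0\text{ on }\delta^-(X),\qquad f=0\text{ on }\delta^+(X). \tag{3}$$
For $X=V$ put $f=g=x/2$.

Both flows are conserved at the vertices of $C(X)$. For $S\in\mathcal R(X)$ we can thus define
$$p_S=g(\delta^-(S))=g(\delta^+(S)),\qquad q_S=f(\delta^-(S))=f(\delta^+(S)).$$
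Then $p_S+q_S=x(\delta^-(S))\ge1$. Let $\varphi(z)=z$ for $z<1$, and $\varphi(z)=0$ for $z\ge1$.

**Claim 3.2.** *For every rational $\gamma\ge2$ there is a certificate for $V(R)$ of cost at most*
$$\gamma\,\mathrm{LP}+\sum_{S\in\mathcal S}\big(3+2\varphi(\gamma p_S)\big)\pi_S ,$$
*and another whose cost satisfies this bound with $q_S$ in place of $p_S$. Their lists and types can be computed in polynomial time.*

*Proof.* Start with a link of mass $\gamma x(e)$ for every arc $e$, at total cost $\gamma\,\mathrm{LP}$. For $e\in A(X)$, divide this link into an *$f$-bundle* of mass $\gamma f(e)$ and a *$g$-bundle* of mass $\gamma g(e)$, using the flows of $X$.

We describe a procedure $\mathrm{Fill}(X)$ that lists $C(X)$ once $X\setminus C(X)$ has been listed. Apart from its recursive calls, it changes only the bundles of $A(X)$. The whole construction lists $V(R)$ and then fills the members of $\mathcal H_R\cup\{V\}$ in order of increasing size.

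*Opening a block.* Suppose that no vertex of $S$ is listed, and that we have links $(u,v)$ of total mass $1$ with $u$ listed and $v\in S$. We *open $S$ forward* as follows.

1. Replace each such link by $(u,a_S)$ and $(b_S,v)$, both with the same mass as the old link. Reserve the first for $a_S$. The second takes the place of the old link in its bundle.
2. Add a unit link on every arc of $P_S$, reserved for its head. List the vertices of $P_S$ in order.
3. Fill the members of $\mathcal H(S)$ in order of increasing size.

This lists the core of $S$. Steps 1 and 2 together preserve the circulation, and by (1) they add at most $3\pi_S$ to the cost.

Opening *backward* is symmetric. It starts from links $(u,v)$ of total mass $1$ with $u\in S$ and $v$ listed. It reserves $(b_S,v)$ for $b_S$, leaves $(u,a_S)$ in the bundle, reserves the links of $P_S$ for their tails, and lists $P_S$ in reverse.

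*First phase of $\mathrm{Fill}(X)$.* Scan $\mathcal R(X)$ in the forward order. Some blocks will be *postponed*, and we skip all blocks inside them. Call a vertex *settled* if it is listed or lies in a postponed block of $\mathcal R(X)$. We maintain two invariants for every $e=(u,v)\in A(X)$.

**(I1)** If $u$ is not settled, or if $u$ and $v$ lie in the same postponed block, then the $g$-bundle of $e$ is unchanged.

**(I2)** If $u$ is settled and $v$ is not, then the $g$-bundle of $e$ has mass $\gamma g(e)$, and its links lead from listed vertices to $v$.

Both hold initially. When we reach $S$, none of its vertices is settled. By (O), (3) and (I2), the $g$-bundles entering $S$ have total mass $\gamma p_S$, and all their links start at listed vertices.

If $\gamma p_S\ge1$, we open $S$ forward with one unit of these links. The entering bundles still satisfy (I2). Bundles whose tails have just been listed are unchanged by (I1), so they satisfy (I2) too.

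If $\gamma p_S<1$, we postpone $S$. The $g$-bundles of the arcs of $A(X)$ that leave $S$ are unchanged and have total mass at most $\gamma p_S$. Pair their links $(u',v')$ with entering links $(u,v)$ of equal mass. Replace each pair by $(u,v')$ and $(u',v)$. The first of these goes into the leaving bundle, and the second into no bundle.

This exchange preserves the circulation and both invariants. Since $v,u'\in S$, it costs at most $d(v,u')+d(u',v)\le2\pi_S$ per unit of mass. Its total cost is at most $2\varphi(\gamma p_S)\pi_S$.

*Second phase of $\mathrm{Fill}(X)$.* Scan the postponed and the skipped blocks in the backward order, and open each of them backward. We must show that suitable links exist.

Let $e=(u,v)\in A(X)$ have its tail in a postponed block $S$. Call its $f$-bundle *usable*, and also its $g$-bundle if $v\in S$. The first phase changed no usable bundle. Opening backward preserves the mass of such a bundle. Its links continue to start at $u$ and to end at $v$ or at a listed vertex.

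Consider the moment when we reach a block $T$ contained in the postponed block $S$, possibly $T=S$. Every earlier block has been opened in one of the two phases. By (O), the heads of the arcs of $A(X)$ leaving $T$ are therefore listed. By (3), the usable mass on these arcs is at least
$$\gamma\,x(\delta^+(T))-\gamma\,g(\delta^+(S))\ \ge\ \gamma-\gamma p_S\ >\ \gamma-1\ \ge\ 1 .$$
So $T$ can be opened.

Each block is opened exactly once and postponed at most once, which proves the first bound. The list and the types depend only on the decomposition and on the tests $\gamma p_S\ge1$, so the links need not be computed. For the second certificate, reverse all arcs and exchange $f$ and $g$. Properties (1), (3) and (O) are preserved by this change. □

*Proof of Lemma 3.1.* Let $\tau_S=\min(p_S,q_S)$. For $\gamma\ge2$ we have $\gamma\max(p_S,q_S)\ge1$. Hence the average of the two bounds in Claim 3.2 is
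$$\Phi(\gamma)=\gamma\,\mathrm{LP}+\sum_{S\in\mathcal S}\big(3+\varphi(\gamma\tau_S)\big)\pi_S .$$

Put $\theta=\Gamma/(\Gamma+1)$. Draw $\gamma$ from the distribution with an atom of mass $\theta$ at $2$ and density $\theta/\gamma$ on $(2,\Gamma]$. Its total mass is $\theta(1+\ln(\Gamma/2))=1$, and its mean is $\theta\Gamma$. For $z>2$,
$$\mathbb E\big[\gamma\cdot\mathbf 1_{\gamma<z}\big]=\theta\min(z,\Gamma)\le\theta z ,$$
and for $z\le2$ this expectation is zero. Taking $z=1/\tau_S$ gives $\mathbb E[\varphi(\gamma\tau_S)]\le\theta$, which also holds when $\tau_S=0$. By (2),
$$\mathbb E[\Phi(\gamma)]\le\theta\Gamma\,\mathrm{LP}+(3+\theta)\big(\mathrm{LP}-w(\mathcal H_R)\big)\le\alpha\,\mathrm{LP}-3\,w(\mathcal H_R).$$

The points of $\{2\}\cup\{1/\tau_S:0<\tau_S<1/2\}$ divide $[2,\infty)$ into left-closed intervals on which $\Phi$ is non-decreasing. So one of these points minimizes $\Phi$. Apply Lemma 2.3 to both certificates for this $\gamma$, and keep the cheaper result. □

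## 4 Algorithm for Path-Constrained ATSPP

We first treat cycles. Shortest paths between consecutive terminals may enter the same sets many times and meet little weight. We therefore let each path enter new sets for free.

**Lemma 4.1.** *For path-constrained ATSP we can find in polynomial time a closed walk $R$ through $v_1,\dots,v_k$, in this order, with*
$$\ell(R)\le\mathrm{OPT}-\mathrm{LP}+2\,w(\mathcal H_R).$$

*Proof.* Let $v_{k+1}=v_1$ and $\mathcal H_0=\emptyset$. For $i=1,\dots,k$, find a shortest $v_i$-$v_{i+1}$ path for the non-negative lengths
$$c_i(e)=r(e)+\sum_{L\in\mathcal H_{i-1}:\,e\in\delta^-(L)}w_L .$$
Apply Lemma 2.2 to it with $\mathcal M=\mathcal L\setminus\mathcal H_{i-1}$, and call the result $R_i$. Let $\mathcal H_i$ consist of the sets in $\mathcal L$ met by $R_1,\dots,R_i$.

If $L\in\mathcal M$, then all members of $\mathcal L$ inside $L$ are also in $\mathcal M$, so $c_i$ vanishes on $G[L]$. Thus $R_i$ is still a shortest path for $c_i$. It enters each member of $\mathcal M$ at most once, and so
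$$d(R_i)\le c_i(R_i)+w(\mathcal H_i\setminus\mathcal H_{i-1}).$$
The concatenation $R$ of these paths has $\mathcal H_R=\mathcal H_k$ and $\ell(R)=d(R)\le\sum_i c_i(R_i)+w(\mathcal H_R)$.

Cut an optimal cycle $O$ at the terminals into paths $O_1,\dots,O_k$. Let $n_L\ge1$ be the number of times $O$ enters $L$. Then
$$\sum_i c_i(R_i)\le\sum_i c_i(O_i)\le r(O)+\sum_{L\in\mathcal H_R}n_Lw_L=\mathrm{OPT}-\sum_{L\notin\mathcal H_R}n_Lw_L .$$
The last sum is at least $\mathrm{LP}-w(\mathcal H_R)$. □

*Proof of Theorem 1.2.* Augment the walk of Lemma 4.1 by Lemma 3.1, and shortcut the result. Its length is at most $\mathrm{OPT}+(\alpha-1)\mathrm{LP}-w(\mathcal H_R)$. For $k=1$, apply Lemma 3.1 to the walk consisting of $s$ alone. □

We now turn to paths. From here on all lengths are measured by $\ell$. Compute an unconstrained Hamiltonian $s$-$t$ path $Q$ with $\ell(Q)\le13\,\mathrm{OPT}_0$, using [10]. The *fragments* of a path in a set $U$ are its maximal subpaths inside $U$. Let $\Delta(U)=\max_{u,v\in U}\ell(u,v)$, and let $K$ be a constant to be fixed in Section 4.1.

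An *ideal* is a set of terminals that is closed under taking predecessors. A *request* is a tuple $(u,u',I,J)$ of two vertices and two ideals $I\subseteq J$. A walk *serves* it if it runs from $u$ to $u'$ and has the terminals of $J\setminus I$, in a permitted order, as a subsequence. If two walks serve $(u,u',I,J)$ and $(z,z',J,J')$, then joining them by the arc $(u',z)$ gives a walk that serves $(u,z',I,J')$.

A *state* consists of:

- a set $U$ in which $Q$ has at most $K$ fragments;
- requests $(u_i,u_i',I_i,J_i)$ for $i=1,\dots,m$, where $1\le m\le K$, such that $u_i,u_i'\in U$, $J_i\setminus I_i\subseteq U$ and $J_i\subseteq I_{i+1}$.

A *solution* of the state has one walk serving each request, and these walks together visit all of $U$. We process the states in order of increasing $|U|$. For each we store the cheapest of the following solutions.

- **Local solution.** Apply Theorem 1.2 to $U$ and the terminals in $\bigcup_i(J_i\setminus I_i)$, or to one arbitrary terminal if this union is empty. Cut the cycle into $m$ consecutive, possibly empty, pieces such that the $i$-th contains $J_i\setminus I_i$. Put $u_i$ before the $i$-th piece and $u_i'$ after it. This adds at most $2m\Delta(U)$ to the length.
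- **Joined solutions.** Take two states whose sets partition $U$. Try all ways of joining their requests as above, using each exactly once, so as to obtain the requests of the present state. Join the stored walks accordingly.

Finally, take the walk stored for $V$ and the single request $(s,t,\emptyset,\{v_1,\dots,v_k\})$. Shortcut it, keeping its ends and the ordered occurrences of the other terminals.

For constant $K$ there are polynomially many states and joins, so the algorithm runs in polynomial time.

### 4.1 Bounding the cost

Fix three Hamiltonian paths of total length at most $\Lambda$, and let $\rho(U)$ be their total number of fragments in $U$.

**Lemma 4.2** (after Li [11]). *For each $\eta\in(0,1]$ there is a $K$, depending only on $\eta$, with the following property. There is a binary tree of sets with root $V$, in which the children of a node partition it, such that $\rho(U)\le K$ at every node and*
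$$\sum_{U\text{ leaf}}\rho(U)\Delta(U)\le\eta\Lambda .$$

*Proof.* We grow the tree while maintaining a bound $b$ on $\rho$ at all nodes. Initially $b=3$.

In each leaf $U$ choose $a,a'$ with $\ell(a,a')=\Delta(U)$, and put $h(v)=\ell(a,v)$. For a *level* $y\in[0,\Delta(U))$, let $N_U(y)$ count the arcs $(u,v)$ of the three paths that lie inside $U$ and satisfy $h(u)\le y<h(v)$. We use two facts.

- By the triangle inequality, an arc $e$ is counted at a set of levels of measure at most $\ell(e)$.
- The set $U'=\{v\in U:y<h(v)\le y'\}$ has $\rho(U')\le\rho(U)+N_U(y)+N_U(y')$. This is because a path in $U$ that leaves $U'$ and returns must cross one of the two levels upward. For a set bounded by only one level, the other term is omitted.

If some leaf has a level with $N_U(y)=0$, split it at that level. The bound $b$ remains valid. If there is no such level and $\sum_U\Delta(U)\le\eta\Lambda/b$, stop.

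In the remaining case, the levels with $N_U(y)>2b/\eta$ have total measure at most $\eta\Lambda/(2b)$. So those with $1\le N_U(y)\le2b/\eta$ have at least this measure. Put $\lambda=\log_2(4b/\eta)$. For some power of two $j$, the levels with $j\le N_U(y)<2j$ have total measure at least $\eta\Lambda/(2b\lambda)$. Split every leaf at all of these levels, from the lowest upward, and replace $b$ by $b+4j$. Only finitely many of the splits are distinct, and the new bound is valid by the second fact.

By the first fact, this step separates the ends of path arcs of total length at least $j\eta\Lambda/(2b\lambda)$. Each arc is separated at most once. Hence the values $j/(b\lambda)$ sum to at most $2/\eta$ over all such steps.

In one step $\lambda$ grows by at most $6j/b$, so $\ln\lambda$ grows by at most $6j/(b\lambda)$. The total growth of $\ln\lambda$ is at most $12/\eta$, which bounds $b$ in terms of $\eta$. Every step splits a leaf, so the process ends. □

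*Proof of Theorem 1.1.* We may assume $\varepsilon\le1$. Let $P^*$ be an optimal constrained path and $P^0$ an optimal unconstrained path. Apply Lemma 4.2 to $P^*$, $P^0$ and $Q$ with $\Lambda=15\,\mathrm{OPT}$ and $\eta=\varepsilon/120$. This fixes $K$.

Each node $U$ of the tree defines a state. It has one request for each fragment of $P^*$ in $U$, given by the ends of the fragment and by the sets of terminals visited before it starts and by the time it ends.

Let $U$ be a leaf. Linking the fragments of $P^*$ in their order gives a cycle on $U$ that respects the terminals and has length at most $\ell(P^*[U])+\rho(U)\Delta(U)$. In the same way, $P^0$ shows that the relaxation on $U$ has value at most $\ell(P^0[U])+\rho(U)\Delta(U)$. By Theorem 1.2, the local solution costs at most
$$\ell(P^*[U])+(\alpha-1)\,\ell(P^0[U])+(\alpha+2)\,\rho(U)\Delta(U). \tag{4}$$

At an inner node, one of the joins uses the states of the two children and adds exactly the arcs of $P^*$ between them. By induction, the output costs at most the sum of (4) over the leaves, plus the length of the arcs of $P^*$ between different leaves. Since $\alpha+2<8$, this is at most
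$$\mathrm{OPT}+(\alpha-1)\,\mathrm{OPT}_0+8\eta\Lambda=(1+\varepsilon)\,\mathrm{OPT}+(\alpha-1)\,\mathrm{OPT}_0 .$$
Taking $\varepsilon=0.006$ gives the ratio $5.85$. □

### 4.2 Precedence-constrained ATSPP

*Proof of Theorem 1.3.* In a partial order of width $\omega$, an ideal is determined by its at most $\omega$ maximal elements. So there are at most $(n+1)^\omega$ ideals, and the dynamic program still has polynomial size.

Only the local solution changes. For each request we compute a shortest serving walk exactly, by a shortest path computation on pairs consisting of an ideal and the current vertex. We then insert at $u_1$ the unconstrained cycle on $U$ given by Theorem 1.2.

At a leaf, the fragments of $P^*$ serve the requests. So the local solution costs at most
$$\ell(P^*[U])+\alpha\,\ell(P^0[U])+\alpha\,\rho(U)\Delta(U).$$
Using this bound in place of (4) proves the theorem. □

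## 5 Conclusions

Our ratio for ATSPP is unchanged when any number of vertices must be visited in a given order. For partial orders of fixed width we lose an additive $1$, because Lemma 4.1 needs to know which terminals are consecutive. We do not know whether this loss can be avoided.

Theorem 1.2 bounds the integrality gap for ATSP by $5.844$, while the known lower bound is $2$ [3]. Our results for paths compare with the integral optimum, and so they do not bound the gap of the path relaxation. The exponent in their running time is also doubly exponential in $1/\varepsilon$. A direct rounding algorithm for paths with the same ratio would remove both limitations.
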